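# How Many Samples Does SDAR Need to Stop in $t$ Iterations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SDAR algorithm is known to find a $K$-sparse support in a number of iterations that does not depend on $K$, under a mutual coherence condition that requires order $K^2$ samples. We determine the sample size that a given number of iterations requires when the design is Gaussian. For noiseless data and coefficients of comparable size, the threshold for recovering *all* $K$-sparse vectors in $t$ iterations is $n\asymp K^{1+1/(2t-1)}\log(ep/K)$, for every fixed $t$. For a *single* such vector, with noise and with $n\gtrsim K\log(ep/K)$, the number of iterations is $L+O(1)$, where $L$ is the number of logarithms needed to reduce $K$ to $n/K$. No method that admits variables by their residual correlations improves on this by more than an additive constant. In particular, a count independent of $K$ holds already at $n\asymp K\log p$, while the count is $\log^*K+O(1)$ when $n$, $p$ and $K$ are proportional. The analysis uses no sample splitting.

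## 1. Introduction

Suppose that we observe
$$y=X\beta^*+\eta,$$
where $X\in\mathbb R^{n\times p}$, $p\ge 2n$, and $\beta^*$ has exactly $K$ nonzero entries. Let $A^*$ be its support, $m=\min_{j\in A^*}|\beta_j^*|$ and $R=\|\beta^*\|_\infty/m$.

Huang, Jiao, Liu and Lu (2017) estimate $\beta^*$ by support detection and root finding (SDAR), which alternates between selecting variables and refitting them by least squares. They give two bounds on the number of iterations needed to reach the oracle estimator. Under a sparse Riesz condition the bound is $O(\log(\sqrt K R))$. Under the coherence condition $K\mu\le 1/4$ it is $O(\log R)$, and they single out the absence of $K$ as a surprise.

By the bound of Welch (1974), $K\mu\le1/4$ forces $n\ge 8K^2$. Yet their Figure 2 shows about three iterations at $n=500$, $p=1000$, $K=50$, far outside this range. This suggests a question: *how many samples does it take for SDAR to stop within $t$ iterations?* We answer it for Gaussian designs. The answer depends on whether $\beta^*$ may be chosen after seeing $X$.

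### 1.1 Literature review

With a fixed model size, SDAR has the same iteration as the hard thresholding pursuit of Foucart (2011), who obtained a count of order $\log(\|\beta^*\|_2/m)$ under a restricted isometry condition. Bouchot, Foucart and Hitczenko (2016) and Shen and Li (2017) gave counts linear in $K$. Related bounds for other pursuits are due to Dai and Milenkovic (2009) and Needell and Tropp (2009). For a Gaussian design and bounded $R$, the logarithmic bounds guarantee $t$ iterations when $n\gtrsim K^{1+1/t}\log(ep/K)$.

The first iteration of SDAR is marginal screening [Fan and Lv (2008)]. For a fixed $\beta^*$ and weak noise, it succeeds when $n\gtrsim R^2K\log p$ [Fletcher, Rangan and Goyal (2009)]. Chen, Li, Tian and Zhu (2026) separated oblivious from adaptive models for $\ell_\infty$ estimation. Their method for the oblivious model uses order $K\log p$ samples and divides them among its stages.

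Iterations that reuse their data are often analyzed by Gaussian conditioning [Bolthausen (2014), Bayati and Montanari (2011)]. Celentano, Cheng, Pananjady and Verchand (2025) extended this approach to combinations of Lipschitz updates and smooth, strongly convex subproblems. The selection step of SDAR is discontinuous, so their theory does not cover it. An iteration count of order $\log^*$ appears, for belief propagation in a different problem, in Hajek, Wu and Xu (2018).

### 1.2 Contributions

- For uniform recovery in $t$ iterations, we lower the exponent of $K$ from $1+1/t$ to $1+1/(2t-1)$. We prove that the resulting sample size is sharp, including its logarithmic factor.
- For a fixed $\beta^*$, we obtain the $O(\log R)$ count of Huang et al. from order $K\log p$ samples. For bounded $R$, we determine the count up to an additive constant, down to $n\asymp K\log(ep/K)$.
- We identify the conditional law of a Gaussian design after $k$ adaptive least squares fits. It is within expected relative entropy $O(k^2K/n)$ of the law given by ordinary Gaussian conditioning. This is the main tool for the fixed-vector bound.

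### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[p]=\{1,\dots,p\}$. Subscripts by index sets denote subvectors and submatrices. The coordinate projection on $B$ is $D_B$, the orthogonal projection on a subspace $E$ is $P_E$, and $P_E^\perp=I-P_E$. The standard basis vectors are $\mathbf e_j$.

The $t$-fold logarithm and exponential are $\log^{(t)}$ and $\exp^{(t)}$, and $\log^*K$ is the least $t$ with $\log^{(t)}K\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constants $C_0,C_1$ are sufficiently large, and $c_0$ is sufficiently small. Put
$$\Lambda=\frac{n}{K\log(ep/K)}.$$

### 1.4 Organization

Section 2 recalls the algorithm and Section 3 states the iteration bounds. Section 4 extends one of the lower bounds to other methods. Section 5 discusses limitations, and the Appendix contains all proofs.

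## 2. Description of SDAR

We run SDAR with model size $K$, starting from $\beta^0=0$. Iteration $k=0,1,\dots$ has three steps.

1. Compute $d^k=X'(y-X\beta^k)/n$ and the *scores* $z^k=\beta^k+d^k$.
2. Let $A^k$ index the $K$ largest values of $|z_j^k|$.
3. Let $\beta^{k+1}$ be the least squares fit supported on $A^k$.

The algorithm stops when two consecutive active sets agree. The oracle estimator $\beta^o$ is the least squares fit on $A^*$. We study the number of fits needed to reach it,
$$N=N(\beta^*)=\inf\{k\ge1:A^{k-1}=A^*\}.$$

## 3. Nonasymptotic iteration bounds

All results use the following condition.

(A1) The entries of $X$ are independent $\mathcal N(0,1)$, $p\ge2n$, and $\Lambda\ge C_0$.

### 3.1 Bounds for all coefficient vectors

**Theorem 3.1.** *Assume (A1) and $\eta=0$. Let $t\ge1$ be an integer.*

*(i) Suppose $R\geq 1$ and $\Lambda\ge C_1tR^2K^{1/(2t-1)}$. With probability at least $1-C/p$, we have $N(\beta^*)\le t$ simultaneously for all $\beta^*$ with $K$ nonzero entries and $\|\beta^*\|_\infty/m\le R$.*

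*(ii) Suppose $n\ge C_0K\log p$ and $\Lambda\le K^{1/(2t-1)}/(C_1t)$. With probability at least $1-C/p$, there is a $\beta^*\in\{0,1\}^p$ with $K$ nonzero entries and $N(\beta^*)>t$.*

**Remark 3.1.** Apart from the factor $\log(ep/K)$, the thresholds for one, two and three iterations are $K^2$, $K^{4/3}$ and $K^{6/5}$. The restricted isometry constant is $\delta\asymp\Lambda^{-1/2}$. The first iteration contracts the error by order $\delta$, but each later one contracts it by order $\delta^2$. Part (ii) shows that a suitably chosen support attains these factors at every step.

**Remark 3.2.** Take $p=K^2$ and $n=\lceil C_0K\log p\rceil$ with $K$ large. Part (ii) gives a binary vector that needs at least $c\log K/\log\log K$ iterations. A sparse Riesz condition with fixed constants therefore cannot give a count independent of $K$.

### 3.2 Bounds for a fixed coefficient vector

We add two conditions. The case $\sigma=0$ is allowed.

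(A2) $\beta^*$ is nonrandom, and $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of $X$.

(A3) $m\ge C_0\sigma\sqrt{\log(p)/n}$.

Define
$$L=\min\{t\ge0:\ \exp^{(t)}(Rn/K)\ge K\}.$$

**Theorem 3.2.** *Assume (A1)–(A3). With probability at least $1-Cn^{-1/3}$, SDAR stops at $\beta^o$ and*
$$L-1\ \le\ N\ \le\ L+C\Big(1+\frac{\log R}{\log\Lambda}\Big).$$

**Corollary 3.1.** *Under the same assumptions, the following hold with the same probability.*

*(i) If $n\ge C_0K\log p$, then $N\le C\log(eR)$.*

*(ii) If $R$ and $n/K$ are bounded, then $N=\log^*K+O(1)$.*

**Remark 3.3.** For bounded $R$, a budget of $t+O(1)$ iterations corresponds to $n\asymp K\log(ep/K)+K\log^{(t)}K$. Here is a heuristic explanation. If $j$ variables are missing, the scores have noise variance about $j/n$, so about $p\exp(-cn/j)$ variables are misclassified next. With fresh data at each step this is easy to justify. Our proof has to control the dependence created by selecting and refitting on the same data.

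## 4. Comparison with greedy and screening methods

The lower bound in Theorem 3.2 holds for a wider class of algorithms. A *screening method* maintains increasing sets $V_k$ of admitted variables, with $V_0=\emptyset$. In round $k$ it forms a vector $r^k\in\mathbb R^n$ from $y$, $X_{V_k}$ and the earlier products $X'r^s$. It then computes $X'r^k$ and uses this information to choose $V_{k+1}$. A new variable $j$ may be admitted only if $X_j'r^k\neq0$ and fewer than $c_0p$ variables have a larger value of $|X_i'r^k|$.

This class contains orthogonal matching pursuit, iterative hard thresholding, CoSaMP and subspace pursuit. It also contains SDAR, with $V_k=A^0\cup\dots\cup A^{k-1}$ and $r^k=y-X\beta^k$. Indeed, a new variable $j$ has score $d_j^k$, and every $i$ with $|d_i^k|>|d_j^k|$ has score $d_i^k$ and is also selected. Almost surely, $r^k=0$ occurs only after $A^*$ has been found.

**Theorem 4.1.** *Assume (A1) and (A2). For each screening method, with probability at least $1-C/n$, the inclusion $A^*\subseteq V_k$ implies $k\ge L-1$.*

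Each round makes one pass over the full design. Under (A1)–(A3) and for bounded $R$, SDAR thus uses the fewest passes in this class, up to an additive constant.

## 5. Concluding remarks

The number of SDAR iterations is independent of the sparsity well beyond the coherence regime. For bounded $R$, this holds for all vectors once $n\ge K^{1+\epsilon}\log p$ with $\epsilon>0$ fixed and $K$ large. For a single vector it holds once $n/K$ exceeds some fixed iterated logarithm of $K$, subject to (A1).

Our results assume that $K$ is known and that the design has independent Gaussian entries, whose columns we do not renormalize. The constants are not optimized, so the theorems do not predict the numerical values in small simulations. We do not claim that the dependence on $R$ is sharp.

## 6. Appendix: Proofs

We use the following standard facts. Here $Z$ is a $\nu\times b$ standard Gaussian matrix with $\nu\ge b$.

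- (F1) For a fixed unit vector $u$, $u'(Z'Z)^{-1}u\sim1/\chi^2_{\nu-b+1}$ [Muirhead (1982)].
- (F2) $P(|\chi^2_\nu-\nu|>2\sqrt{\nu x}+2x)\le2e^{-x}$ [Laurent and Massart (2000)].
- (F3) The least singular value of $Z$ is below $\sqrt\nu-\sqrt b-x$ with probability at most $e^{-x^2/2}$ [Davidson and Szarek (2001)].
- (F4) The unit sphere in dimension $d$ has a $1/4$-net of size at most $9^d$. An operator norm is at most twice the maximum of its bilinear form over such nets [Vershynin (2018)].

Rescale so that $m=1$. Write $\eta=\sigma X_0$, where $X_0$ is an extra standard Gaussian column that is never selected. Put
$$\bar X=(X_0,X),\qquad G=\bar X'\bar X/n,\qquad W=G-I.$$
Vectors in $\mathbb R^p$ are given a zero in coordinate $0$. Note that $(I+D_BW)v=u$ means $v_{B^c}=u_{B^c}$ and $(Gv)_B=u_B$.

Let $z^o=\beta^o+X'(y-X\beta^o)/n$. We regard the oracle fit as step $-1$, and set
$$B_{-1}=A^*,\qquad B_0=\emptyset,\qquad B_k=A^{k-1}\quad(k\ge1).$$
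Define $u^{-1}=\mathbf e_0$ and $u^k=(D_{A^*}-D_{B_k})z^o$ for $k\ge0$. For $k\ge-1$ put
$$v^k=(I+D_{B_k}W)^{-1}u^k,\qquad w^k=Wv^k,\qquad a_k=\|u^k\|.$$
Thus $v^k=u^k-D_{B_k}w^k$. The normal equations give, on $[p]$ and for $k\ge0$,
$$z^o=\beta^*+\sigma w^{-1},\qquad v^k=\beta^o-\beta^k,\qquad z^k=z^o+w^k.\tag{6.1}$$
For $k\ge 0$ let $\Delta_k=B_k\triangle A^*$, so that $a_k=\|z^o_{\Delta_k}\|$. Finally, let $\varphi(j)=\sqrt{j\log(ep/j)/n}$, which is increasing on $(0,p]$.

Lemmas 6.1–6.3 give a preliminary rate for $a_k$. Lemma 6.4 shows that the earlier errors are quantitatively linearly independent. Lemmas 6.5 and 6.6 express $w^k$ through earlier errors and a well spread vector. Lemma 6.7 combines these into the recursion behind Theorem 3.2. Theorem 3.1 needs only the first two lemmas.

**Lemma 6.1.** *Let $Z$ be $\nu\times(p+1)$ standard Gaussian with $n-\sqrt n\le\nu\le n$, and let $\tilde G=Z'Z/n$. Fix $B$ with $|B|\le K$, and put $\kappa=|B|/n$ and*
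$$\Gamma=(\tilde G-(1-\kappa)I)(D_{B^c}+D_B\tilde G)^{-1}.$$
*For fixed subspaces $F_1,F_2$ and $\dim F_1+\dim F_2\le x\le cn$,*
$$P\big(\|P_{F_1}\Gamma P_{F_2}\|>C\sqrt{x/n}\big)\le Ce^{-x}.$$

*Proof.* In blocks indexed by $B$ and $B^c$,
$$\Gamma=\begin{pmatrix}I-(1-\kappa)\tilde G_{BB}^{-1}&(1-\kappa)\tilde G_{BB}^{-1}\tilde G_{BB^c}\\ \tilde G_{B^cB}\tilde G_{BB}^{-1}&Z_{B^c}'P^\perp Z_{B^c}/n-(1-\kappa)I\end{pmatrix},$$
where $P^\perp$ projects off the columns of $Z_B$. At fixed unit vectors, the quadratic forms of the diagonal blocks have the laws
$$1-(n-|B|)/\chi^2_{\nu-|B|+1}\qquad\text{and}\qquad\chi^2_{\nu-|B|}/n-(1-\kappa).$$
Given $Z_B$, a bilinear form of $\tilde G_{BB}^{-1}\tilde G_{BB^c}$ is centered normal, with variance distributed as $1/\chi^2_{\nu-|B|+1}$. By (F2) and polarization, each bilinear form of $\Gamma$ at fixed unit vectors is $O(\sqrt{x/n})$ outside probability $Ce^{-4x}$. Now apply (F4). ∎

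Take $Z=\bar X$ and $x=2|J|\log(ep/|J|)$, and sum over index sets $J$. With $B=\emptyset$, we find that the event
$$\Omega_0:\quad\|W_{JJ}\|\le C\varphi(|J|)\quad\text{for all }1\le|J|\le4K$$
has probability at least $1-C/p$. On $\Omega_0$ these norms are at most $\delta:=C\Lambda^{-1/2}$, which is small.

For nonrandom $A^*$, the choice $B=A^*$ gives the same bounds for
$$\Gamma_*=(W+(K/n)I)(I+D_{A^*}W)^{-1}.$$
Let $\Omega$ be the event that both families of bounds hold.

**Lemma 6.2.** *On $\Omega_0$, suppose $\|z^o-\beta^*\|_\infty\le1/4$. For $k\ge-1$ and $|J|\le2K$, we have $\|v^k\|\le2a_k$ and $\|w^k_J\|\le2\delta a_k$. For $k\ge0$,*
$$\|z^o_{A^*\setminus B_k}\|^2\ge0.9a_k^2,\qquad|\Delta_k|\le4a_k^2,\qquad a_{k+1}\le3\|w^k_{\Delta_{k+1}}\|\le6\delta a_k.\tag{6.2}$$
*In particular, SDAR stops at $\beta^o$, and $a_k^2\ge1/4$ for $0\le k<N$.*

*Proof.* The vector $v^k$ has at most $2K$ nonzero entries, so $\|w^k_J\|\le\delta\|v^k\|$. Hence $\|v^k\|\le a_k+\delta\|v^k\|$, which gives the first two bounds.

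Next, $|z_i^o|\ge3/4$ on $A^*$, $|z_j^o|\le1/4$ off $A^*$, and $|B_k\setminus A^*|\le|A^*\setminus B_k|$. These facts give the first two inequalities in (6.2).

Finally, pair each $i\in A^*\setminus B_{k+1}$ with a distinct $j\in B_{k+1}\setminus A^*$. Since $|z_i^k|\le|z_j^k|$, we have $\frac23|z_i^o|\le|w_i^k|+|w_j^k|$. Therefore
$$(z_i^o)^2+(z_j^o)^2\le5\big((w_i^k)^2+(w_j^k)^2\big).$$
Sum over the pairs. ∎

Lemmas 6.3–6.7 assume (A1)–(A3).

**Lemma 6.3.** *On $\Omega$ we have $\|z^o-\beta^*\|_\infty\le1/4$. Moreover, with $\rho_k=a_k^2/K$ and $k_1=\lceil2\log(2eR^3)/\log\Lambda\rceil$,*
$$\rho_{k_1}\le\frac1{eR},\qquad\rho_{k+1}\le\rho_k^{3/2}\quad(k\ge k_1).$$
*Consequently $N\le k_1+C\log\log n$.*

*Proof.* Let $\kappa=K/n$. We have $\Gamma_*\mathbf e_0=w^{-1}+\kappa v^{-1}$, and $v^{-1}=-D_{A^*}w^{-1}$ on $[p]$. Thus $|w_j^{-1}|\le2|(\Gamma_*)_{j0}|\le C\varphi(2)$ for $j\in[p]$. The first claim follows from (6.1) and (A3).

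Lemma 6.2 now gives $\rho_{k+1}\le\Lambda^{-1/2}\rho_k$. Since $\rho_0\le2R^2$, this bounds $\rho_{k_1}$.

For $k_1\le k<N$, the vector
$$f=(I+D_{A^*}W)v^k=u^k+(D_{A^*}-D_{B_k})w^k$$
is supported on $\Delta_k$ and has norm at most $2a_k$. It satisfies $\Gamma_*f=w^k+\kappa v^k$. On $\Delta=\Delta_{k+1}$, (6.2) gives
$$\|v^k_\Delta\|\le a_{k+1}+\|w^k_\Delta\|\le4\|w^k_\Delta\|.\tag{6.3}$$
Since $\kappa$ is small and $|\Delta_k\cup\Delta|\le\min(3K,8a_k^2)$, it follows that $a_{k+1}\le C\varphi(8a_k^2)a_k$. Also
$$\varphi(8\rho_kK)^2\le8\rho_k\log(e/\rho_k)/\Lambda\le16\sqrt{\rho_k}/\Lambda,$$
which proves the recursion. The last claim holds because $\rho_k\ge1/(4K)$ for $k<N$. ∎

This use of union bounds over shrinking error sets resembles the analysis of associative memories by Komlós and Paturi (1988).

**Lemma 6.4.** *On $\Omega$, let $0\le k\le N$ and $x=\sum_{s=-1}^{k-1}c_sv^s/a_s$. Then*
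$$\sum_s|c_s|\le7\cdot5^k\,\|\bar Xx\|/\sqrt n\le C^{k+1}\|x\|.$$

*Proof.* Put $r=\|\bar Xx\|/\sqrt n$ and $g_s=D_{A^*}Gv^s/a_s$. Then $g_{-1}=0$ and $\|\sum_s c_sg_s\|\le2r$. For $s\ge0$, the vector $g_s$ is supported on $M_s=A^*\setminus B_s$, where it equals $(z^o+w^s)/a_s$. In particular $\|g_s\|\le2$.

Let $M_s'=M_s\setminus\bigcup_{l>s}M_l$. By (6.2),
$$\|z^o_{M_s'}\|^2\ge0.9a_s^2-\sum_{l>s}a_l^2\ge0.81a_s^2.$$
Hence $\|(g_s)_{M_s'}\|\ge1/2$, while $g_l$ vanishes on $M_s'$ for $l>s$. Restricting $\sum_l c_lg_l$ to $M_s'$ gives
$$|c_s|\le4\Big(r+\sum_{0\le l<s}|c_l|\Big).$$
By induction, $r+\sum_{s\ge0}|c_s|\le5^kr$.

We also have $\|\bar Xv^{-1}\|\ge\sqrt n/2$ and $\|\bar Xv^s\|\le3\sqrt n\,a_s$. The triangle inequality then gives $|c_{-1}|\le6\cdot5^kr$. The last inequality of the lemma follows from $\Omega_0$ by splitting the support of $x$ into $k+2$ sets of size at most $K$. ∎

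To condition on the iterates, we temporarily perturb the fits. Fix $\epsilon>0$ and independent standard Gaussian vectors $\xi^k$, and use
$$v^k=(I+D_{B_k}W)^{-1}(u^k+\epsilon D_{B_k}\xi^k).\tag{6.4}$$
Define $z^o$ and $z^k$ by the first and last formulas of (6.1), and define $B_k,u^k,w^k$ as before.

Let $\mathcal H_k=(v^s,\bar Xv^s,Gv^s)_{s<k}$, $E_k=\operatorname{span}\{v^s:s<k\}$ and $U_k=\bar XE_k$. The history $\mathcal H_k$ determines $B_k$, $u^k$ and $P_{U_k}\bar X$. Given $\mathcal H_k$, let $\gamma_k$ be the law of
$$P_{U_k}\bar X+P_{U_k}^\perp Z_0P_{E_k}^\perp,$$
where $Z_0$ is a fresh standard Gaussian matrix. This is the standard Gaussian measure on the affine space of matrices that agree with the products in $\mathcal H_k$.

**Lemma 6.5.** *For the perturbed process, the conditional law $\mu_k$ of $\bar X$ given $\mathcal H_k$ satisfies*
$$\frac{d\mu_k}{d\gamma_k}\ \propto\ \prod_{s<k}\det G_{B_sB_s},\qquad\mathbb E\,\mathrm{KL}(\mu_k\|\gamma_k)\le C(k+1)^2K/n.$$

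The determinants play the same role as in the Kac–Rice formula [Azaïs and Wschebor (2009)]. An empty determinant equals one.

*Proof.* The first claim is trivial for $k=-1$. Assume it for $k$, condition on $\mathcal H_k$, and write $B=B_k$. Then $v^k_{B^c}$ is known. Given $\bar X$, the vector $v^k_B$ has density
$$\det(G_{BB})\,\phi_\epsilon\big((Gv-u^k)_B\big),$$
where $\phi_\epsilon$ is the $\mathcal N(0,\epsilon^2I)$ density. With respect to the product of $\gamma_k$ and Lebesgue measure, $(\bar X,v_B^k)$ therefore has density proportional to
$$\phi_\epsilon\big((Gv-u^k)_B\big)\prod_{s\le k}\det G_{B_sB_s}.$$
Condition successively on $v$, on $r=\bar Xv$, and on $\bar X'r$. Under the product measure, the last two operations are linear Gaussian conditioning, and they turn $\gamma_k$ into $\gamma_{k+1}$. The factor $\phi_\epsilon$ is now constant and cancels in Bayes' formula. This completes the induction.

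The Gaussian logarithmic Sobolev inequality [Gross (1975)] states that, for a standard Gaussian measure $\gamma$,
$$\mathrm{KL}(\mu\|\gamma)\le\tfrac12\int\|\nabla\log(d\mu/d\gamma)\|^2\,d\mu.$$
The gradient of $\log\det G_{BB}$ has squared Frobenius norm $4\operatorname{tr}(X_B'X_B)^{-1}$, and restricting it to an affine space can only shorten it. Averaging $\mu_k$ over the history restores the original law of $\bar X$. Hence
$$\mathbb E\,\mathrm{KL}(\mu_k\|\gamma_k)\le2(k+1)^2\,\mathbb E\max_{|B|=K}\operatorname{tr}(X_B'X_B)^{-1}.$$
Take $q=\lceil K\log(ep/K)\rceil$. By (F1), Minkowski's inequality and $\mathbb E(\chi_\nu^2)^{-q}\le(\nu-2q)^{-q}$, the last expectation is at most
$$\binom pK^{1/q}\frac{K}{n-K+1-2q}\le\frac{CK}n.\qquad∎$$

**Lemma 6.6.** *With probability at least $1-Cn^{-1/3}$, the unperturbed process has the following property. Let $-1\le k\le\log n$, and suppose that the vectors $\bar Xv^s$, $s<k$, are linearly independent. Then*
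$$w^k=-\frac{|B_k|}n\,v^k+h+x_1+Gx_2,\tag{6.5}$$
*where $x_1,x_2\in E_k$, $\|x_1\|\le2\|v^k\|$, $\|\bar Xx_2\|\le\|\bar Xv^k\|$, and*
$$\|h_J\|\le C\big(\varphi(|J|)+n^{-1/4}\big)\|v^k\|\qquad\text{for all }1\le|J|\le2K.$$

*Proof.* We first treat the perturbed process, dropping the index $k$.

*Step 1: a nearly fresh Gaussian matrix.* Let the columns of $O$ be an orthonormal basis of $U^\perp$ chosen from the history. Put $Z=O'\bar XP_E^\perp+Z_1P_E$, where $Z_1$ is an independent standard Gaussian matrix. Under $\gamma_k$, the matrix $Z$ is standard Gaussian. Define $\tilde G,\kappa,\Gamma$ as in Lemma 6.1. Then
$$G=\bar X'P_U\bar X/n+P_E^\perp\tilde GP_E^\perp.\tag{6.6}$$
The subspace
$$F=\operatorname{span}(u+\epsilon D_B\xi)+D_BE+D_{B^c}E+D_BGE$$
is determined by $(\mathcal H_k,\xi^k)$ and has dimension $O(\log n)$. Apply Lemma 6.1 with $x=\sqrt n$ and with $x=2|J|\log(ep/|J|)+\sqrt n$. Outside $\gamma_k$-probability $Ce^{-\sqrt n}$,
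$$\|P_E\Gamma P_F\|\le Cn^{-1/4},\qquad\|D_J\Gamma P_F\|\le C\big(\varphi(|J|)+n^{-1/4}\big)\quad(1\le|J|\le2K).\tag{6.7}$$

Every event $\mathcal E$ satisfies $\mu(\mathcal E)\log(1/\gamma(\mathcal E))\le\mathrm{KL}(\mu\|\gamma)+\log2$. Adjoining the independent variables $Z_1,\xi^k$ does not change the relative entropy. By Lemma 6.5, (6.7) therefore holds under the true law for all $k\le\log n$, outside probability $C(\log n)^3/\sqrt n\le Cn^{-1/3}$. This bound does not depend on $\epsilon$.

*Step 2: the decomposition.* Choose $x_2\in E$ with $\bar Xx_2=P_U\bar Xv$. Put $\tilde v=P_E^\perp v$ and $h=\tilde G\tilde v-(1-\kappa)\tilde v$. By (6.6),
$$Gv=Gx_2+\tilde G\tilde v-P_Eh.$$
This is (6.5) with $x_1=-(1-\kappa)P_Ev-P_Eh$.

The same identity and (6.4) show that $f=(D_{B^c}+D_B\tilde G)\tilde v$ lies in $F$. We have $h=\Gamma f$ and $f=\tilde v-\kappa D_B\tilde v+D_Bh$. By (6.7), $\|D_Bh\|$ and $\|P_Eh\|$ are at most $\|f\|/2$. Hence $\|f\|\le2\|v\|$, and all the stated bounds follow.

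*Step 3: removing the perturbation.* We claim that, almost surely, the scores after a fit on any $B$ with $|B|\in\{0,K\}$ have a unique top-$K$ set. This is clear if $\sigma=0$ and $B=A^*$. Otherwise, $\bar\beta=(\sigma,\beta^*)$ has a nonzero coordinate $l\notin B$, and the scores are
$$z=\beta^*+W(I+D_BW)^{-1}D_{B^c}\bar\beta\qquad\text{on }[p].$$
For $i\ne j$, the difference $z_i^2-z_j^2$ is a rational function of a Wishart submatrix of order at most $2K+3\le n$, which has a density. Label the pair so that $j\ne l$. Along $W=\lambda(\mathbf e_i\mathbf e_l'+\mathbf e_l\mathbf e_i')$, the score $z_j$ is constant, while $z_i$ has nonzero derivative at $\lambda=0$. So the rational function is not identically zero, and the claim follows.

As $\epsilon\to0$ with the $\xi^k$ fixed, the perturbed active sets for $k\le\log n$ thus eventually equal the true ones, and the vectors $v^k$ converge. By Fatou's lemma, with probability at least $1-Cn^{-1/3}$ the decompositions hold along a subsequence of $\epsilon=1,\frac12,\frac13,\dots$. Linear independence keeps the coefficients of $x_1,x_2$ bounded, so we can pass to a limit along a further subsequence. ∎

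**Lemma 6.7.** *On $\Omega$ and the event of Lemma 6.6, let $1\le k\le\log n$ and $k+1<N$. With $Q_k=\exp(Ck^2)$,*
$$\frac{a_{k+1}}{a_k}\le Q_k\Big(\frac{a_{k+1}}{a_{k-1}}+\varphi(|\Delta_{k+1}|)+n^{-1/4}\Big).$$

*Proof.* Put $\Delta=\Delta_{k+1}$ and
$$\omega=a_{k+1}/a_{k-1},\qquad\psi=\varphi(|\Delta|)+n^{-1/4},\qquad b_s=\|w^s_\Delta\|/a_s.$$
We have $u^{-1}_\Delta=0$, and $\|u^s_\Delta\|\le\|z^o_\Delta\|=a_{k+1}$ for $s\ge0$. Thus $\|v^s_\Delta\|/a_s\le b_s+\omega$ for $s<k$.

By Lemma 6.4, (6.5) applies at every step $s\le k$. The same lemma shows that the coefficients of $x_1,x_2$ in the basis $(v^l/a_l)_{l<s}$ have absolute sum at most $C^{s+2}a_s$. Restrict (6.5) to $\Delta$ and use $Gv^l=v^l+w^l$. This gives
$$b_s\le\frac Kn\,\frac{\|v^s_\Delta\|}{a_s}+C\psi+C^{s+2}\max_{l<s}(b_l+\omega),$$
where an empty maximum is zero.

For $s<k$, the first term is at most $(b_s+\omega)/2$. Induction then gives $b_s\le\exp(C(s+2)^2)(\omega+\psi)$. For $s=k$, the first term is at most $b_k/2$ by (6.3), so the same bound holds. Finally, $a_{k+1}/a_k\le3b_k$ by (6.2). ∎

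### Proof of Theorem 3.1(i)

Work on $\Omega_0$, which does not depend on $\beta^*$. Here $z^o=\beta^*$, so Lemma 6.2 gives $a_1^2\le CR^2K/\Lambda$. The hypothesis implies $K\le\Lambda^{2t-1}\le(p/K)^{2t-1}$, and hence $\log(ep)\le2t\log(ep/K)$.

For $1\le k<N$, the set $J=\Delta_k\cup\Delta_{k+1}$ has at most $8a_1^2$ elements. Therefore $\varphi(|J|)^2\le CtR^2/\Lambda^2$. The identity $w^k=Wu^k-WD_{B_k}w^k$ now gives
$$a_{k+1}\le3\big(\|W_{JJ}\|+2\delta^2\big)a_k\le\frac{C\sqrt tR}{\Lambda}\,a_k.$$
Thus $|\Delta_t|\le4a_t^2\le K(CtR^2/\Lambda)^{2t-1}<1$, and $N\le t$. ∎

### Proof of Theorem 3.1(ii)

We choose most of the support so that regressing on it couples a chain of small blocks of columns. Restoring one block will then expel the next. The chain is in the spirit of the tridiagonal worst-case functions of convex optimization [Nesterov (2004)].

Put $\varepsilon=\sqrt{K\log(p)/n}\le C_0^{-1/2}$. The hypothesis implies $t\le\log p$. We work on $\Omega_0$, and the estimates below hold simultaneously outside probability $C/p$.

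*Step 1: construction.* Let $s=\frac12\sqrt{\log(ep/K)}$, and let $\bar s=\mathbb E(g\mid g>s)\in[s,2s]$ for $g\sim\mathcal N(0,1)$. Set
$$K_1=\Big\lfloor\frac K{16t}\Big\rfloor,\qquad\theta=\frac{2K_1\bar s^2}{n-K}\asymp\frac1{t\Lambda},\qquad m_l=\lceil\theta^{-2}\rceil^{\,t-l},\qquad K_2=\Big\lceil\frac{\sqrt{nm_1}}{\bar s}\Big\rceil.$$
Since $m_1\le(Ct\Lambda)^{2t-2}$ and $(C_1t\Lambda)^{2t-1}\le K$, we have $K_2\le K/8$ and $\sum_{l=1}^tm_l\le K/8$.

Fix disjoint index sets $M_1,F_1,\dots,M_t,F_t$, called *blocks*, with $|M_l|=|F_l|=m_l$. Define a graph on the blocks by joining $M_l$ to $M_{l+1}$ and to $F_{l+1}$, for $l<t$. For a block $J$, let $f_J=\mathbf 1_J/\sqrt{|J|}$. Let $Y_0$ be the $n\times2t$ matrix with columns $Xf_J$, and put $U=Y_0(Y_0'Y_0)^{-1/2}$. By (F2) and (F4),
$$Y_0'Y_0/n=I+O\big(\sqrt{\log(p)/n}\big).\tag{6.8}$$

For columns outside the blocks, the vectors $h_j=U'X_j$ are independent standard Gaussian, with coordinates indexed by the blocks. Scan these columns in order, filling the following quotas one after another:

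- for each edge $\{J,J'\}$, take $K_1$ columns with $h_{jJ},h_{jJ'}>s$, and $K_1$ columns with $h_{jJ},h_{jJ'}<-s$;
- for each $J\in\{M_1,F_1\}$, take $K_2$ columns with $h_{jJ}<-s$;
- take further columns unconditionally until $K-\sum_lm_l$ have been chosen.

Call the chosen set $A_0$. Put $A^*=A_0\cup M_1\cup\dots\cup M_t$ and $\beta^*=\mathbf 1_{A^*}$.

Each acceptance probability is at least $ce^{-2s^2}\ge c\sqrt{K/p}$. By Chernoff's bound, the scan uses at most $p/2$ columns, outside probability $e^{-c\sqrt p}$. We may therefore analyze it with an unlimited supply of columns.

The chosen $h_j$ are then independent. They have independent coordinates, each of which is standard normal or standard normal conditioned on a half-line. After centering, these coordinates are sub-Gaussian with an absolute constant. Hoeffding's and Bernstein's inequalities with (F4) give
$$\sum_{j\in A_0}h_j=-K_2\bar s(\mathbf e_{M_1}+\mathbf e_{F_1})+O\big(\sqrt{K\log p}\big),\tag{6.9}$$
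$$\sum_{j\in A_0}h_jh_j'=D+2K_1\bar s^2\mathsf A+O\big(s\sqrt{K\log p}+\log p\big).\tag{6.10}$$
Here $\mathsf A$ is the adjacency matrix of the graph, and $D$ is diagonal with $\|D\|\le CKs^2$. The error in (6.10) is $O(\sqrt{n\log p})$.

In this proof, let $B_0=\emptyset$ and $B_k=(A^*\setminus M_k)\cup F_k$. We show that for $0\le k<t$ the scores $z$ after a fit on $B_k$ satisfy
$$z=\beta^*-\mathbf 1_{M_{k+1}\cup F_{k+1}}+O(\varepsilon)\quad\text{in every coordinate}.\tag{6.11}$$
The $K$ largest absolute scores then lie on $B_{k+1}$. So SDAR visits $B_1,\dots,B_t$ in turn, and $N>t$.

*Step 2: reduction to block averages.* In each block, change to an orthonormal basis containing $f_J$. Call the new columns other than $Xf_J$ *contrasts*. They are standard Gaussian, are independent of the construction, and have true coefficient zero. Each block lies inside or outside $B_k$, so the scores transform by the same change of basis.

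Let $x$ be a contrast or a column outside the blocks, with true coefficient $\beta_x^*$ and score $z_x$. Let $P^\perp$ project off the fitted columns other than $x$, and put $r=P^\perp(y-\beta_x^*x)$. Then
$$z_x-\beta_x^*=\begin{cases}x'r/(x'P^\perp x),&x\text{ fitted},\\ x'r/n+\beta_x^*(\|x\|^2/n-1),&x\text{ not fitted}.\end{cases}$$
The second line uses the fact that an unfitted $x$ has $\beta_x^*\ne0$ only when $k=0$.

On $\Omega_0$ we have $\|r\|\le C\sqrt{nK}$, the denominator in the first line is at least $n/2$, and the last term in the second line is $O(\varepsilon)$. Condition on $Y_0$, $U'x$ and all other columns. Then $r$ is fixed, while the part of $x$ orthogonal to $U$ remains standard Gaussian. Also $\|U'x\|\le C\sqrt{\log p}$ by (F2). Hence $|x'r|\le C\|r\|\sqrt{\log p}$ outside probability $Cp^{-5}$, and $z_x-\beta_x^*=O(\varepsilon)$.

This proves (6.11) outside the blocks. Taking $x=(X_i-X_j)/\sqrt2$ shows that any two scores in one block differ by $O(\varepsilon)$. It remains to compute the average score on each block.

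*Step 3: the case $k=0$.* Since $Y_0'X_j=(Y_0'Y_0)^{1/2}h_j$, (6.8) and (6.9) give
$$(f_J'z)_J=Y_0'y/n=\sum_l\sqrt{m_l}\,\mathbf e_{M_l}-\sqrt{m_1}(\mathbf e_{M_1}+\mathbf e_{F_1})+O(\varepsilon).$$
Dividing coordinate $J$ by $\sqrt{|J|}$ gives the averages required by (6.11).

*Step 4: the case $1\le k<t$.* Let $Y$ consist of the columns in $A_0$ and the contrasts of the blocks in $B_k$. It has $K-t$ columns. Put $H=U'Y$, and let $Z$ hold the coordinates of $Y$ orthogonal to $U$. Then $Z$ is $(n-2t)\times(K-t)$ standard Gaussian and is independent of $H$. Woodbury's identity gives
$$U'P_Y^\perp U=I-H(H'H+Z'Z)^{-1}H'=\big(I+H(Z'Z)^{-1}H'\big)^{-1},$$
where $P_Y^\perp$ projects off the columns of $Y$.

The contrasts contribute standard Gaussian columns to $H$, so $HH'$ also has the form (6.10). By (F1), (F2) and (F4),
$$H(Z'Z)^{-1}H'=HH'/(n-K)+O\big(\sqrt{\log(p)/n}\big).$$
Together with (6.8), this yields
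$$\hat G:=Y_0'P_Y^\perp Y_0/n=\Theta^{-1}+O\big(\sqrt{\log(p)/n}\big),\qquad\Theta=\operatorname{diag}(\lambda_J)+\theta\mathsf A,$$
with $\lambda_J=1+O(1/\Lambda)$. The graph has degree at most three, so $\Theta=I+O(1/\Lambda)$.

Let $\beta$ be the fit on $B_k$, and put $\hat v_J=f_J'(\beta^*-\beta)$ and $\hat d=Y_0'(y-X\beta)/n$. Then $f_J'(z-\beta^*)=\hat d_J-\hat v_J$. The residual equals $P_Y^\perp Y_0\hat v$, so $(\hat v,\hat d)$ is determined by
$$\hat d=\hat G\hat v,\qquad\hat d_J=0\ \ (J\subseteq B_k),\qquad\hat v_{M_k}=\sqrt{m_k},\qquad\hat v_{F_l}=0\ \ (l\ne k).$$
Both $\hat G$ and $\Theta^{-1}$ are close to $I$. Replacing the first by the second therefore changes the solution by $O(\sqrt{m_k\log(p)/n})=O(\varepsilon)$. After this replacement the solution is
$$\hat d=\alpha\Big(\mathbf e_{M_k}-\frac\theta{\lambda_{F_{k+1}}}\mathbf e_{F_{k+1}}\Big),\qquad\hat v=\Theta\hat d=\sqrt{m_k}\,\mathbf e_{M_k}+\alpha\theta(\mathbf e_{M_{k-1}}+\mathbf e_{M_{k+1}}),$$
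where $\alpha=\sqrt{m_k}/(\lambda_{M_k}-\theta^2/\lambda_{F_{k+1}})$ and $\mathbf e_{M_0}=0$.

Now $\theta\sqrt{m_k/m_{k+1}}=1+O(\theta^2)$. The average of $z-\beta^*$ is thus $-1+O(\varepsilon)$ on $M_{k+1}$ and $F_{k+1}$, and $O(\varepsilon)$ on every other block. This proves (6.11). ∎

### Proof of Theorem 3.2

The lower bound is a case of Theorem 4.1. For the upper bound, work on $\Omega$ and the event of Lemma 6.6. It suffices to show $N\le L+Ck_1$. Lemma 6.3 gives this if $k_1\ge\log\log n$, so assume $k_1<\log\log n$.

Let $k_2=2k_1+C$ for a large integer $C$, and put $\tau_k=n/a_k^2$. For $k\ge k_2$, Lemma 6.3 gives
$$\rho_{k-1}\le\exp(-1.5^{k/2})\le(16Q_k)^{-4}.$$
For $k_2\le k<N$, it follows that $\tau_k$ is increasing and
$$\frac{a_k}{a_{k-1}}\le\frac1{16Q_k},\qquad\max\Big\{\frac{Rn}K,\ (16Q_k)^4\log\frac{ep}K\Big\}\le\tau_k\le4n.\tag{6.12}$$

Suppose that $N\ge k_2+L+4$, and consider the $L+3$ steps $k=k_2,\dots,k_2+L+2$. They satisfy $k\le C\log\log n$, so $4Q_k\le n^{1/12}$. Put $j=|\Delta_{k+1}|\ge1$. By (6.12), the first term on the right in Lemma 6.7 can be absorbed into the left side, leaving
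$$a_{k+1}\le2Q_ka_k\big(\varphi(j)+n^{-1/4}\big).$$

*Case 1: $\varphi(j)\le n^{-1/4}$.* Then $\tau_{k+1}\ge n^{1/3}\tau_k$. By (6.12), this happens at most twice.

*Case 2: $\varphi(j)>n^{-1/4}$.* Put $\ell=\log(ep/j)$. We have $j\le4a_{k+1}^2\le64Q_k^2\,j\ell/\tau_k$. With (6.12), this gives
$$\ell\ge\frac{\tau_k}{64Q_k^2}\ge4\max\Big\{\sqrt{\tau_k},\ \log\frac{ep}K\Big\}.$$
Consequently
$$\frac1{\tau_{k+1}}\le\frac{16Q_k^2}{\tau_k}\cdot\frac{j\ell}n\le\frac{ep}K\,\ell e^{-\ell}\le e^{-\ell/4}\le e^{-\sqrt{\tau_k}}.$$
Since $\tau_k^{1/4}\ge16$, we obtain $\tau_{k+1}^{1/4}\ge\max\{\tau_k,\exp(\tau_k^{1/4})\}$. After $L+1$ occurrences of this case we would have
$$\tau^{1/4}\ge\exp^{(L)}(Rn/K)\ge\max\{K,n/K\}\ge\sqrt n,$$
contrary to (6.12). So it happens at most $L$ times.

The two cases account for at most $L+2$ steps, a contradiction. Hence $N\le k_2+L+3$. ∎

### Proof of Corollary 3.1

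In part (i), $Rn/K\ge\log K$, so $L\le1$. In part (ii), use $\log^*K-\log^*(Rn/K)\le L\le\log^*K$. ∎

### Proof of Theorem 4.1

We follow a shrinking set of true variables that are nearly orthogonal to all the vectors $r^s$ used so far.

*Step 1: a floor for admission.* Apply (F3) with $x=0.1\sqrt p$ to $X_{J^c}'$, and sum over $|J|=\lfloor c_0p\rfloor$. Since $p\ge2n$, outside probability $e^{-cp}$ we have $\|X_{J^c}'r\|\ge\sqrt p\,\|r\|/6$ for all such $J$ and all $r$. Thus, for every $r$, more than $c_0p$ columns satisfy $|X_j'r|\ge\|r\|/6$. Every variable admitted in round $k$ must then satisfy this inequality with $r=r^k$.

*Step 2: the hidden variables.* Choose orthonormal vectors $q_0,q_1,\dots$ successively, so that $r^k\in\operatorname{span}(q_0,\dots,q_k)$. Put $\epsilon_k=2^{-k}/8$, $H_0=A^*$ and
$$H_{k+1}=\{j\in H_k\setminus V_{k+1}:\ |X_j'q_k|\le\epsilon_k\}.$$
Since $\sum_k\epsilon_k^2<1/36$, the exclusion of $V_{k+1}$ has no effect on the event of Step 1.

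Reveal $\eta$, $y$, the products $X'q_s$ for $s<k$, and all columns outside $H=H_k$. This information determines $q_k$. Apart from $\eta$, it consists of linear functionals of $X$, each chosen from earlier information. So $X_H$ is standard Gaussian conditioned only on $X_H'q_s$, $s<k$, and on $X_Hb$, where $b=\beta_H^*/\|\beta_H^*\|$. We can therefore write
$$X_H'q_k=\zeta+g-(b'g)b,\qquad\zeta=(q_k'X_Hb)b,$$
where $\zeta$ is known and $g$ is conditionally standard Gaussian.

*Step 3: the recursion.* Define $\tau_0=R^2n/K$ and $\tau_{k+1}=\exp(6\tau_k)$, so that $\tau_k\ge C_0+k$. Suppose that
$$|H_k|\ge R^2n/\tau_k\qquad\text{and}\qquad16\tau_k\le\log n.$$
Then $|b_j|\le\sqrt{\tau_k/n}$. The revealed vector $X_Hb$ has norm at most $2\sqrt n$ unless $\Omega_0$ fails. Given this bound, $\zeta_j^2\le4\tau_k$.

The events $|\zeta_j+g_j|\le\epsilon_k/2$ are then conditionally independent, each with probability at least $c\epsilon_ke^{-4\tau_k}$. The expected number that occur is at least $2R^2n/\tau_{k+1}\ge2n^{5/8}$. Moreover, $|b'g|\le n^{1/4}$ implies $|(b'g)b_j|\le\epsilon_k/2$, because $2^k\le n^{1/16}$. By Chernoff's bound, $|H_{k+1}|\ge R^2n/\tau_{k+1}$ outside a further probability $Ce^{-c\sqrt n}$.

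Finally, induction gives $16\tau_k\le\exp^{(k+1)}(Rn/K)$. By the definition of $L$, this is less than $\log K\le\log n$ for $k\le L-3$. If $L\ge2$, it follows that $H_{L-2}\ne\emptyset$ with probability at least $1-C/n$, and then $A^*\not\subseteq V_{L-2}$. If $L<2$, there is nothing to prove. ∎
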